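# Identifiability by common adjustment in summary causal graphs of time series with hidden confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary causal graph records which time series act on which, without giving the lags. Yvernes, Assaad, Devijver and Gaussier determined when one backdoor set serves all the full-time graphs behind such a summary, and their result has since been extended to the adjustment criterion. Both results assume that there is no hidden confounder. We remove this assumption and characterize *all* common adjustment sets and common backdoor sets, for multiple interventions and multiple outcomes. The condition is that interventions and outcomes are disconnected in one explicit graph. Consistency throughout time changes it only by deleting a few explicitly described arrows. As a result, a set can be tested, or a valid one found among prescribed covariates, in time $O(n\log n)$. When a maximal lag is known, we obtain a polynomial test and a linear bound on the required past without consistency, and coNP-hardness with it.

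## 1 Introduction

Suppose that an intensive care unit records, every hour, the severity $W$ of a patient's condition, a drug dose $X$, the blood pressure $Y$ and the number $M$ of nurse visits. Clinicians may agree on the summary causal graph

$$W\to X,\qquad W\to Y,\qquad X\to Y,\qquad X\leftrightarrow M\leftrightarrow Y, \tag{1}$$

with self-loops on $W$, $X$ and $Y$, without knowing any lag. The bidirected edges stand for unrecorded causes, such as staffing and pain. One would like to compute the effect of the dose $X_{t-1}$ on the pressure $Y_t$ by adjusting for covariates that are valid whatever the lags.

For graphs without bidirected edges, Yvernes et al. (2025a, Theorem 1) characterize the existence of such a common backdoor set. They show that, if one exists, one may adjust for everything that cannot descend from an intervention. This recipe fails in (1), because it opens the path $X_{t-1}\leftrightarrow M_t\leftrightarrow Y_t$. A valid set nevertheless exists.

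We solve the problem with arbitrary hidden confounding, both without consistency throughout time (Theorem 1) and with it (Theorem 3). Our conditions describe every valid set, and so also settle the case where only some covariates are available. Theorem 3 is the main difficulty. Consistency ties together the orientations of instantaneous arrows at all times, and we show that these global constraints reduce to one explicit exception.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat it without and with consistency, Section 6 considers bounded lags, and Section 7 concludes. The Supplementary Material contains the proofs.

## 2 State of the art

For a known graph, the backdoor criterion (Pearl, 1995) is sufficient for covariate adjustment, and the adjustment criterion (Shpitser et al., 2010) is necessary and sufficient. Perković et al. (2018) and van der Zander et al. (2019) reduce the existence of an adjustment set to the validity of a canonical set of ancestors.

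For summary causal graphs without hidden confounding, Assaad et al. (2024) give sufficient conditions for one intervention. Yvernes et al. (2025a) characterize the existence of a common backdoor set for multiple interventions, and Yvernes et al. (2025b) do so for the adjustment criterion, both with pseudo-linear algorithms. These two papers are the closest to ours. Belciug et al. (2025) give a sufficient criterion that yields many valid sets for one intervention, again without hidden confounding.

With hidden confounding, Eichler and Didelez (2007) give sufficient conditions when there are no instantaneous arrows. Assaad (2025) gives a sufficient front-door criterion, and Ferreira and Assaad (2025) treat interventions on entire series. Gerhardus et al. (2023) and Jahn et al. (2025) bound the relevant past when the full-time graph is known. To our knowledge, no complete condition for common adjustment with hidden confounding was available.

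We borrow several tools. Testing separation by connectivity in a pruned ancestral graph is described by Darwiche (2009). Deleting the first arrows of causal paths is the proper backdoor graph of van der Zander et al. (2019). Passing from a cyclic graph to an acyclic connecting subgraph goes back to Spirtes (1995). Our unrolled graph and our links are analogues of the unfolded graph and the connecting structures of interest that Yvernes et al. (2025c) use for cluster graphs. Theorem 1 combines these ideas. They do not address consistency, which needs a new rewiring argument.

## 3 Context

A mixed graph has *arrows* ($\to$) and *bidirected edges* ($\leftrightarrow$). A walk may repeat vertices and a path may not. We write $u\rightsquigarrow v$ for a directed path, possibly trivial, so each vertex is its own ancestor and descendant. An interior vertex of a path is a *collider* if both of its edges have an arrowhead at it. A set $\mathbf Z$ *blocks* the path if some non-collider is in $\mathbf Z$ or some collider has no descendant in $\mathbf Z$. The words *connected* and *tree* ignore orientations.

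Let $\mathbf X$ (the interventions) and $\mathbf Y$ (the outcomes) be disjoint, finite and nonempty. Sets of covariates are always disjoint from $\mathbf X\cup\mathbf Y$. A path from $\mathbf X$ to $\mathbf Y$ is *proper* if only its first vertex is in $\mathbf X$, and *causal* if it is directed towards $\mathbf Y$.

**Definition 1.** In an acyclic mixed graph $\mathcal G$, the set $\mathbf Z$ satisfies the *adjustment criterion* if

1. no vertex of $\mathbf Z$ descends, in $\mathcal G\setminus\mathbf X$, from a vertex outside $\mathbf X$ on a proper causal path; and
2. $\mathbf Z$ blocks every proper non-causal path from $\mathbf X$ to $\mathbf Y$.

It satisfies the *backdoor criterion* if it contains no descendant of $\mathbf X$ and blocks every proper path from $\mathbf X$ to $\mathbf Y$ with an arrowhead at its first vertex.

The latter is equivalent to the multivariate criterion of Yvernes et al. (2025a), since a path of their mutilated graph that meets a second intervention is blocked there. For a finite graph, the adjustment criterion holds if and only if

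$$P(\mathbf y\mid \mathrm{do}(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf z) \tag{2}$$

in every model with that graph and a positive distribution (Shpitser et al., 2010; van der Zander et al., 2019).

### 3.1 Causal graphs in time series

Let $\mathcal V$ be a set of $p$ series and let $\mathcal V^f=\{A_t:A\in\mathcal V,\ t\in\mathbb Z\}$. A *full-time causal graph* (FTCG) is a mixed graph on $\mathcal V^f$ with no loop, no directed cycle and no arrow going back in time. An arrow is *instantaneous* if its ends have the same time, and *lagged* otherwise.

Erasing time indices *projects* an FTCG onto its *summary causal graph* (SCG), which may have cycles and loops of both kinds. The *candidates* of an SCG $\mathcal G^s$ are the FTCGs whose projection is $\mathcal G^s$. As in Yvernes et al. (2025a), lags are not bounded, except in Section 6.

**Definition 2.** The *unrolled graph* $\mathcal H$ has vertex set $\mathcal V^f$. For distinct vertices $A_s$ and $B_t$, it contains $A_s\to B_t$ when $A\to B$ is in $\mathcal G^s$ and $s\le t$. It contains $A_s\leftrightarrow B_t$ when $A\leftrightarrow B$ is in $\mathcal G^s$.

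The graph $\mathcal H$ contains every candidate and may be cyclic. Unless stated otherwise, kinship between vertices refers to $\mathcal H$, and $\mathrm{An}(\cdot)$ denotes ancestors in $\mathcal H$.

### 3.2 Problem setup

**Definition 3.** A *common adjustment set* (respectively, *common backdoor set*) is a set $\mathbf Z\subseteq\mathcal V^f$ that satisfies the adjustment (respectively, backdoor) criterion in every candidate.

Such a set may be infinite, but a violation of the criterion involves only finitely many vertices. Hence $\mathbf Z$ is a common adjustment set exactly when, for every candidate restricted to any finite time window containing $\mathbf X\cup\mathbf Y$, formula (2) is valid with the part of $\mathbf Z$ in the window.

**Problem 1.** Given $\mathcal G^s$, $\mathbf X$ and $\mathbf Y$, describe all common adjustment sets and all common backdoor sets. Given also a set $\mathbf R$ of available covariates, decide efficiently whether $\mathbf R$ contains one.

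## 4 Identifiability by common adjustment

### 4.1 Necessary and sufficient condition based on the pruned graph

We begin with the vertices that can never be used.

**Definition 4.** A *mediator* is a vertex outside $\mathbf X$ on a directed walk of $\mathcal H$ from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its start. The *forbidden set* $\mathrm{Forb}$ consists of the descendants of mediators in $\mathcal H\setminus\mathbf X$. The *cone of descendants* $\mathcal{CD}$ consists of the descendants of $\mathbf X$ in $\mathcal H$.

**Lemma 1.** Every common adjustment set is disjoint from $\mathrm{Forb}$. The common backdoor sets are exactly the common adjustment sets disjoint from $\mathcal{CD}$.

**Definition 5.** Given $\mathbf Z$, put $\mathbf T=\mathbf X\cup\mathbf Y\cup\mathbf Z$. An edge of $\mathcal H$ is *kept* unless it is an arrow out of $\mathbf Z$ or an arrow from $\mathbf X$ into $\mathrm{Forb}$. The *pruned graph* $\Gamma(\mathbf Z)$ consists of the vertices of $\mathrm{An}(\mathbf T)$ and the kept edges between them.

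**Theorem 1.** For any SCG, with or without bidirected edges, and any $\mathbf X,\mathbf Y,\mathbf Z$, the following are equivalent:

1. $\mathbf Z$ is a common adjustment set.
2. $\mathbf Z\cap\mathrm{Forb}=\emptyset$, and no connected component of $\Gamma(\mathbf Z)$ meets both $\mathbf X$ and $\mathbf Y$.

Existence then reduces to testing a single set.

**Corollary 1.** The set $\mathbf R$ contains a common adjustment set if and only if

$$\mathbf Z_{\mathbf R}=\bigl(\mathbf R\cap\mathrm{An}(\mathbf X\cup\mathbf Y)\bigr)\setminus\mathrm{Forb}$$

is one. It contains a common backdoor set if and only if $\mathbf Z_{\mathbf R}\setminus\mathcal{CD}$ is one.

Theorem 1 of Yvernes et al. (2025a) answers the second question when there is no bidirected edge and all covariates are available.

### 4.2 In practice

Although $\Gamma(\mathbf Z)$ is usually infinite, its connectivity is captured by a graph with three nodes per series. Suppose that $\mathbf Z$ or $\mathbf R$ is given, for each series, by finitely many time intervals, possibly unbounded. Let $n$ be the total number of series, edges of $\mathcal G^s$, interventions, outcomes and intervals. Operations on time indices have unit cost.

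**Theorem 2.** In time $O(n\log n)$ one can decide whether $\mathbf Z$ is a common adjustment set. In the same time one can find a common adjustment set inside $\mathbf R$, or report that there is none. Both statements also hold for common backdoor sets.

The bound does not depend on how far apart interventions and outcomes are in time.

## 5 With consistency throughout time

**Assumption 1 (Consistency throughout time).** The FTCG is invariant under shifts of time.

In this section, Definition 3 refers to the consistent candidates only. The assumption constrains the graph and not the mechanisms.

### 5.1 Identifiability

A connection in $\Gamma(\mathbf Z)$ may use instantaneous arrows, at different times, that no consistent candidate contains together. Only the following configuration makes such a conflict unavoidable.

**Definition 6.** An arrow $B_s\to A_{s+1}$ of $\mathcal H$, with $A\ne B$, is *exceptional* if $A_s\in\mathbf X$, $B_s\notin\mathbf X$, $B_{s+1}\in\mathbf Y$, and

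- **(E1)** the only children of $B_s$ in $\mathrm{An}(\mathbf X\cup\mathbf Y)$ are $A_s$ and $A_{s+1}$;
- **(E2)** the set of descendants of $A_{s+1}$ in $\mathbf X\cup\mathbf Y$ is $\{B_{s+1}\}$.

Let $\Gamma^c(\mathbf Z)$ be $\Gamma(\mathbf Z)$ without the exceptional arrows.

These arrows depend neither on $\mathbf Z$ nor on the bidirected edges.

**Theorem 3.** Under Assumption 1, for any SCG and any $\mathbf X,\mathbf Y,\mathbf Z$, the following are equivalent:

1. $\mathbf Z$ is a common adjustment set.
2. $\mathbf Z\cap\mathrm{Forb}=\emptyset$, and no connected component of $\Gamma^c(\mathbf Z)$ meets both $\mathbf X$ and $\mathbf Y$.

Moreover, Lemma 1, Corollary 1 and Theorem 2 hold under Assumption 1.

The simplest exceptional arrow is $Y_{t-1}\to X_t$, for the effect of $X_{t-1}$ on $Y_t$ in $X\rightleftarrows Y$. This is the special case found by Assaad et al. (2024).

Longer cycles can also occur. In $X\to W\to Y\to X$, take $\mathbf X=\{X_{t-1},W_{t-1}\}$ and $\mathbf Y=\{Y_t\}$. Then $Y_{t-1}\to X_t$ is exceptional, and the vertices earlier than $t-1$ form a common backdoor set. This example satisfies condition 2(b)ii of Lemma 7 in Yvernes et al. (2025a), which predicts an obstruction. When consistency means shift invariance, that condition therefore needs the amendment provided by Theorem 3.

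### 5.2 Monovariate case

For one intervention and one outcome, hidden confounding adds one condition that can be read on the SCG.

**Corollary 2.** Let $X\ne Y$ be an ancestor of $Y$ in $\mathcal G^s$, let $\gamma\ge0$, and let $\mathcal S$ be the strongly connected component of $X$. Let $\mathcal D$ be the set of series reached from $X$ by a nonempty directed walk, with $\mathcal S$ removed if $\gamma=0$. With or without Assumption 1, the effect of $X_{t-\gamma}$ on $Y_t$ has a common backdoor set if and only if

1. it has one after the bidirected edges of $\mathcal G^s$ are erased; and
2. no nonempty walk of bidirected edges joins $\mathcal S$ to $\mathcal D$ within the ancestors of $Y$ in $\mathcal G^s$.

Closed forms for the first condition are given by Yvernes et al. (2025a).

Adjustment is strictly more powerful than the backdoor criterion even here. Consider $X\to W\to U\to X$ with $X\to Y$ and $U\leftrightarrow Y$, and let $\gamma=0$. The second condition fails. Yet $\mathrm{An}(Y_t)\setminus\{X_t,Y_t\}$ is a common adjustment set, because the component of $X_t$ in its pruned graph is $\{X_t,W_t\}$.

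## 6 With a known maximal lag

Suppose now that every edge of a candidate spans at most $\ell\ge1$ time steps, and restrict $\mathcal H$ in the same way. Choose $t_0$ and $t_{\max}$ so that $\mathbf X\cup\mathbf Y$ lies at times in $(t_0,t_{\max}]$. Assume that, in each series, $\mathbf R$ contains either all or none of the vertices up to time $t_0$.

**Theorem 4.** With maximal lag $\ell$ and without Assumption 1, Lemma 1, Theorem 1 and Corollary 1 remain true. Moreover:

1. Whether $\mathbf R$ contains a common adjustment set is decidable in time polynomial in $p$, $\ell$ and $t_{\max}-t_0$.
2. If $\mathbf R$ contains a finite common adjustment set, then the vertices of $\mathbf Z_{\mathbf R}$ later than $t_0-\ell(2p+1)$ form one.

Consistency and a maximal lag are thus tractable separately. Together they are not, unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** Under Assumption 1 with $\ell=1$, deciding whether $\mathbf R$ contains a common adjustment set, or a common backdoor set, is coNP-hard. This holds even without bidirected edges.

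## 7 Conclusion

Common adjustment in an SCG can be characterized without causal sufficiency, and tested in pseudo-linear time, whether or not consistency is assumed. These results concern formula (2). An effect with no common adjustment set may still be identified by another formula. We also leave open the complexity of the problem under consistency and bounded lags when all covariates are available.

In example (1), the set $\{W_r:r\le t\}\cup\{X_r,Y_r:r\le t-2\}$ is a common backdoor set. If the clinicians add the arrow $M\to Y$, then $X_{t-1}\leftrightarrow M_t\leftrightarrow Y_t$ lies in every pruned graph, and no common adjustment set exists.

# Supplementary Material

## A How to build a candidate FTCG

Call a finite subgraph $K$ of $\mathcal H$ *realizable* if a consistent candidate contains it. A *rise* is an ordered pair of instantaneous arrows such that the head of the first is $A_s$ and the tail of the second is $A_t$, for some series $A$ and times $s<t$. We often use the fact that every directed cycle of $\mathcal H$ is instantaneous.

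**Lemma 2.** Let $K$ be a finite acyclic subgraph of $\mathcal H$.

1. Some candidate contains $K$.
2. $K$ is realizable if and only if the projection of its instantaneous arrows is acyclic.
3. If $K$ is not realizable, it has instantaneous arrows $e_1,\dots,e_k$ that project, in this order, onto a directed cycle, with $(e_1,e_2)$ a rise.

*Proof.* For 1, add to $K$ all edges of $\mathcal H$ of lag one. This creates no cycle, and the projection becomes $\mathcal G^s$.

For 2, add also all shifts of $K$. The instantaneous arrows at each time then form a copy of the projection in question, so we obtain a consistent candidate if that projection is acyclic. Conversely, any shift-invariant graph containing $K$ contains such a copy.

For 3, lift each arrow of a projected cycle to an instantaneous arrow of $K$. Since $K$ is acyclic, their times are not all equal. The time therefore increases somewhere around the cycle. ∎

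## B Proofs of Section 4

### B.1 Proofs of Section 4.1

**Proof of Lemma 1, with and without Assumption 1.** Let $x\to m$ be an arrow with $x\in\mathbf X$, and let $v$ and $v'$ descend from $m$ in $\mathcal H\setminus\mathbf X$. We claim that a consistent candidate contains $x\to m$ together with directed paths from $m$ to $v$ and $v'$ that avoid $\mathbf X$.

Take a finite tree in $\mathcal H\setminus\mathbf X$, directed away from $m$ and containing $v$ and $v'$. Replace the tail of each arrow by the earliest vertex of the tree in the same series. Changed arrows are lagged arrows of $\mathcal H$, so no cycle appears. Every vertex other than $m$ still has a parent, so it still descends from $m$. Now add $x\to m$. There is no rise, because $x$ is no later than any vertex of the tree and every other tail is the earliest tree vertex of its series. Lemma 2 gives the claim.

If $v\in\mathrm{Forb}$, let $x\to m$ be the first arrow of a walk witnessing a mediator from which $v$ descends, and let $v'$ be the outcome ending that walk. By the claim, any set containing $v$ violates the first adjustment condition in a consistent candidate. The claim with $v=v'$ also shows that each vertex of $\mathcal{CD}\setminus\mathbf X$ descends from $\mathbf X$ in a consistent candidate. So common backdoor sets avoid $\mathcal{CD}$.

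Finally, the two criteria agree for a set containing no descendant of $\mathbf X$. The first adjustment condition is then automatic. A non-causal path that starts with an arrow out of $\mathbf X$ is blocked at its first collider, which descends from $\mathbf X$. ∎

From now on, fix $\mathbf Z$ disjoint from $\mathrm{Forb}$. Every child of a vertex of $\mathrm{Forb}$ lies in $\mathrm{Forb}\cup\mathbf X$. Therefore:

> **(F)** A directed walk starting in $\mathrm{Forb}$ stays in $\mathrm{Forb}$, and so avoids $\mathbf Z$, until it meets $\mathbf X$.

A *link* is a finite connected graph of kept edges that meets both $\mathbf X$ and $\mathbf Y$, and within which every vertex has a directed path to $\mathbf T$.

**Lemma 3.** Every link contains a link that is a tree with exactly one intervention and exactly one outcome.

*Proof.* For each vertex outside $\mathbf T$, select the first arrow of a shortest directed path to $\mathbf T$ within the link. The selected arrows partition the vertices into trees, each directed towards its unique vertex in $\mathbf T$, its root. Take a shortest sequence of these trees that starts with a root in $\mathbf X$, ends with a root in $\mathbf Y$, and has consecutive trees joined by an edge of the link. The intermediate roots lie in $\mathbf Z$. These trees, with one joining edge for each consecutive pair, form the required link. ∎

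**Lemma 4.** The set $\mathbf Z$ violates the adjustment criterion in a candidate $\mathcal G$ if and only if $\mathcal G$ contains a link.

*Proof.* The first adjustment condition holds because $\mathbf Z\cap\mathrm{Forb}=\emptyset$.

Suppose that $\pi$ is an unblocked proper non-causal path from $x\in\mathbf X$ to $y\in\mathbf Y$. Attach to each collider a directed path of $\mathcal G$ to $\mathbf Z$, stopped at its first vertex in $\mathbf X\cup\mathbf Z$. The resulting graph is connected, has no arrow out of $\mathbf Z$, and each of its vertices has a directed path to $\mathbf T$. Its only possible arrow out of $\mathbf X$ is the first edge of $\pi$. It is thus a link, unless $\pi$ starts with $x\to v$ and $v\in\mathrm{Forb}$.

In that case $\pi$, being non-causal, has a first collider, which lies in $\mathrm{Forb}$. By (F), the path attached to it ends in $\mathbf X$. After deleting $x\to v$, the component of $y$ is a link.

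Conversely, take a link in $\mathcal G$ as in Lemma 3, and let $\pi$ be the path of this tree from its intervention to its outcome. It is proper, and no non-collider is in $\mathbf Z$. A directed path of the tree from a collider to $\mathbf T$ meets $\pi$ only at that collider, so it ends in $\mathbf Z$. Hence $\pi$ is unblocked. It is not causal, since its first arrow would then enter a mediator and would not be kept. ∎

**Proof of Theorem 1.** By Lemma 1 we may assume $\mathbf Z\cap\mathrm{Forb}=\emptyset$. By Lemmas 2, 3 and 4, $\mathbf Z$ fails in some candidate exactly when a link exists. Every link lies in $\Gamma(\mathbf Z)$ and connects $\mathbf X$ to $\mathbf Y$. Conversely, take a path from $\mathbf X$ to $\mathbf Y$ in $\Gamma(\mathbf Z)$, and attach to each of its vertices a shortest directed path of $\mathcal H$ to $\mathbf T$. The added arrows have tails outside $\mathbf T$, so they are kept, and we obtain a link. ∎

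**Proof of Corollary 1.** Let $\mathbf Z\subseteq\mathbf R$ be a common adjustment set. The vertex set of $\Gamma(\mathbf Z_{\mathbf R})$ is $\mathrm{An}(\mathbf X\cup\mathbf Y)$, and $\mathbf Z\cap\mathrm{An}(\mathbf X\cup\mathbf Y)\subseteq\mathbf Z_{\mathbf R}$. Hence $\Gamma(\mathbf Z_{\mathbf R})$ is a subgraph of $\Gamma(\mathbf Z)$, and Theorem 1 applies. For backdoor sets, replace $\mathbf R$ by $\mathbf R\setminus\mathcal{CD}$ and use Lemma 1. ∎

### B.2 Proofs of Section 4.2

**Proof of Theorem 2.** Store each set as one sorted list of intervals per series. Put $\delta_{AB}=1$ if $A=B$, and $\delta_{AB}=0$ otherwise.

*Ancestors.* For a set $\mathbf S$, let $\mu_{\mathbf S}(B)$ be the supremum of the times of the vertices of $\mathbf S$ whose series descends from $B$ in $\mathcal G^s$. One pass over the strongly connected components computes these values. The value $\mu_{\mathbf S}(B)$ is also the supremum of the times of $\mathrm{An}(\mathbf S)$ in series $B$. Hence

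$$\mathrm{An}(\mathbf S)=\mathbf S\cup\{A_r: r\le\mu_{\mathbf S}(B)-\delta_{AB}\text{ for some }A\to B\}.$$

Reversing time and arrows gives $\mathcal{CD}$.

*Forbidden set.* This step adapts Algorithm 2 of Yvernes et al. (2025a). Let $\mathbf U$ be the set of ancestors of $\mathbf Y$ in $\mathcal H\setminus\mathbf X$, and let $\nu(A)$ be its last time in series $A$, or $-\infty$ if there is none. Then

$$\mathbf U=\mathbf Y\cup\{A_r\notin\mathbf X:r\le\nu(B)-\delta_{AB}\text{ for some }A\to B\}.$$

Initialize $\nu$ with the last outcome times, and settle the series in decreasing order of $\nu$. When $B$ is settled, offer to each parent $A\neq B$ the last time $r\le\nu(B)$ with $A_r\notin\mathbf X$. This value is nondecreasing in $\nu(B)$ and at most $\nu(B)$, so the correctness argument for Dijkstra's algorithm applies. Each offer costs $O(\log n)$.

The set $\mathrm{Forb}$ consists of the descendants in $\mathcal H\setminus\mathbf X$ of those children of $\mathbf X$ that lie in $\mathbf U$. The same procedure, with time and arrows reversed, computes it. All these sets, and $\mathbf Z_{\mathbf R}$, have $O(n)$ intervals. By Lemma 1, Theorem 1 and Corollary 1, it remains to test connectivity for a set $\mathbf Z$ disjoint from $\mathrm{Forb}$.

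*Connectivity.* Call a vertex *active* if it is outside $\mathbf Z\cup\mathbf X$. All arrows out of active vertices are kept. For each series $A$, define three sets of its vertices in $\mathrm{An}(\mathbf T)$:

- $\mathrm{Out}(A)$, the active ones with a child in $\mathrm{An}(\mathbf T)$;
- $\mathrm{In}(A)$, those with an active parent;
- $\mathrm{Bi}(A)$, those with a bidirected edge to $\mathrm{An}(\mathbf T)$.

Each of these sets lies within one component of $\Gamma(\mathbf Z)$. Indeed, for two vertices of $\mathrm{Out}(A)$, a child of the later is a child of the earlier. For two vertices of $\mathrm{In}(A)$, a parent of the earlier is a parent of the later. For two vertices of $\mathrm{Bi}(A)$, a bidirected neighbour of one equals, or is a bidirected neighbour of, the other.

Let $\mathrm{Src}$ consist of $\mathbf X$ and its children in $\mathrm{An}(\mathbf T)\setminus\mathrm{Forb}$. All of its vertices are connected to $\mathbf X$. Build an auxiliary graph whose nodes are $\mathrm{Src}$, $\mathbf Y$ and the $3p$ sets above, and join:

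- any two nodes that intersect;
- $\mathrm{Out}(A)$ and $\mathrm{In}(B)$, if $\Gamma(\mathbf Z)$ has an arrow from an active vertex of $A$ to a vertex of $B$;
- $\mathrm{Bi}(A)$ and $\mathrm{Bi}(B)$, if $\Gamma(\mathbf Z)$ has a bidirected edge between these series.

Each auxiliary edge comes from a shared vertex or an edge of $\Gamma(\mathbf Z)$. Each edge of $\Gamma(\mathbf Z)$ has its ends in equal or adjacent nodes. So $\mathbf X$ is connected to $\mathbf Y$ in $\Gamma(\mathbf Z)$ exactly when $\mathrm{Src}$ is connected to $\mathbf Y$ in the auxiliary graph.

Each edge of $\mathcal G^s$ is handled by comparing first and last times in two series. The sets and their intersections then require a bounded number of list operations per series. The total time is $O(n\log n)$. ∎

## C Proofs of Section 5

We keep $\mathbf Z$ fixed and disjoint from $\mathrm{Forb}$. By Lemma 4, it is a common adjustment set under Assumption 1 exactly when no link is realizable.

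### C.1 Rewiring a link

A *crossing* consists of an arrow $B_s\to A_s$ and a directed path $A_t\rightsquigarrow B_t$ with $t>s$, such that, among their vertices, $A_s$ is the unique intervention and $B_t$ is the unique outcome. All its arrows are instantaneous.

In a crossing, $B_s$ is a mediator. To see this, copy the path to time $s$, keep the part starting at its last intervention, and continue along $B_s\to A_t\rightsquigarrow B_t$. The same argument with $t=s+1$ shows that the tail of an exceptional arrow is a mediator.

**Lemma 5.** If no link is realizable, then every link contains a crossing.

*Proof.* Let $K_0$ be a link. Among the links whose instantaneous arrows all belong to $K_0$, choose $K$ with the fewest instantaneous arrows. By Lemma 3 we may assume that $K$ is a tree with one intervention $x$ and one outcome $y$. It suffices to find a crossing in $K$.

Consider any rise $(f\to v,\ u\to w)$ in $K$, where $v=A_s$, $u=A_t$ and $s<t$.

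**(a)** *If $x$ is earlier than $t$ and $w\in\mathrm{Forb}$, then $K$ contains a path $w\rightsquigarrow y$.* A directed path of $K$ from $w$ to $\mathbf T$ stays at times at least $t$, so it avoids $x$. By (F) it also avoids $\mathbf Z$, so it ends at $y$.

**(b)** *For every arrow $q\to v$ of $K$, the lagged arrow $q\to u$ is kept.* This arrow is in $\mathcal H$, and $q\notin\mathbf Z$. If it were not kept, we would have $q=x$ and $u\in\mathrm{Forb}$. Then $x$ is earlier than $t$, so $w\ne x$ and $w\in\mathrm{Forb}$. By (a), $\mathcal H$ contains the walk $x\to v\to w\rightsquigarrow y$, which makes $v$ a mediator. This contradicts the fact that $x\to v$ is kept.

**(c)** *We have $v\notin\mathbf Z$.* Otherwise every edge of $K$ at $v$ has an arrowhead there. Identify $v$ with $u$, moving these edges to $u$ and discarding a possible loop. The moved edges are kept, by (b) and because bidirected edges are always kept. The graph stays connected. Directed paths that ended at $v$ now reach $u$, whose own path to $\mathbf T$ lies at times at least $t$ and is unchanged. We obtain a link that lacks $f\to v$ and has no new instantaneous arrow, contradicting minimality.

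**(d)** *We have $v=x$ and $w\in\mathrm{Forb}$.* Otherwise, by (c), the lagged arrow $v\to w$ is kept. Replace $f\to v$ by $f\to u$ and $v\to w$. The vertices $f$ and $v$ remain connected through $f\to u\to w\leftarrow v$. A directed path to $\mathbf T$ that used $f\to v$ can continue through $u$ instead. This again contradicts minimality.

Now take $e_1,\dots,e_k$ from Lemma 2, and write $e_1=(f\to x)$ and $e_2=(u\to w)$, with $f=B_s$, $x=A_s$ and $u=A_t$. By (d) and (a), $K$ contains a path $Q=u\to w\rightsquigarrow y$. By (b), the arrows $f\to x$ and $f\to u$ together with $Q$ form a link. By minimality, this link contains all the instantaneous arrows of $K$. So $e_2,\dots,e_k$ lie on $Q$, at times at least $t$.

None of these arrows has head $x$, so by (d) their times never increase along the sequence. They are therefore all at time $t$, and form an initial segment $A_t\rightsquigarrow B_t$ of $Q$.

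If $B_t\ne y$, let $w'$ be its successor on $Q$. The lagged arrow $f\to w'$ is kept, because $f\notin\mathbf X\cup\mathbf Z$. Then $x\leftarrow f\to w'\rightsquigarrow y$ is a link without $e_2$, contradicting minimality. Hence $B_t=y$, and $e_1,\dots,e_k$ form a crossing. ∎

**Lemma 6.** Suppose that no link is realizable, and let $B_s\to A_s$ and $A_t\rightsquigarrow B_t$ form a crossing. Then $t=s+1$, and $B_s\to A_{s+1}$ is exceptional.

*Proof.* Write $f=B_s$, $x=A_s$ and $y=B_t$, and let $Q=f\to A_t\rightsquigarrow y$. Call a directed walk from $f$ a *branch* if its non-final vertices avoid $\mathbf X$. Since $f\in\mathrm{Forb}$, the arrows of a branch are kept, by (F). A branch to $\mathbf X$ and a branch to $\mathbf Y$ thus form a link, which contains a crossing by Lemma 5.

**Step 1: the only branch to $\mathbf X$ is $f\to x$.** Let $P$ be a branch ending at an intervention $x'=C_{s'}$. This is the only intervention of $P\cup Q$. The path of a crossing in $P\cup Q$ is later than $s'$, so it lies in $Q$ and ends at $y$. Therefore $C_t$ lies on $Q$, and the last arrow of $P$ is $B_{s'}\to x'$.

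It follows that $f\to x'$ is an arrow of $\mathcal H$, and hence a branch. Applying the same conclusion to this branch gives $s'=s$. If $C\ne A$, the link $x\leftarrow f\to C_t\rightsquigarrow y$, which ends along $Q$, has no vertex of series $A$ later than $s$. It then has no crossing, which is impossible. So $P$ ends with $f\to x$.

If that arrow were preceded in $P$ by $q\to f$, then $q$ would be a vertex of $\mathrm{Forb}$ at time $s$. The link $x\leftarrow f\leftarrow q\to y$ would have no crossing. This proves Step 1. In particular, no child of $f$ other than $x$ is an ancestor of $\mathbf X$.

**Step 2: $t=s+1$ and (E2) holds.** By Step 1, $A_{s+1}$ has no descendant in $\mathbf X$. It is an ancestor of $y$, as one sees by moving the non-final vertices of $A_t\rightsquigarrow y$ to time $s+1$.

Let $y'$ be any outcome descending from $A_{s+1}$. Move the non-final vertices of a path $A_{s+1}\rightsquigarrow y'$ to time $s+1$, merge consecutive repetitions, and prepend $f$. This gives a directed walk from $f$ to $y'$ whose interior vertices are all at time $s+1$. Take a shortest such walk. It avoids $\mathbf X$ by Step 1. The vertex $B_{s+1}$ is not interior to it, since every child of $B_{s+1}$ is a child of $f$.

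Together with $f\to x$, this walk contains a crossing. The path of that crossing must be at time $s+1$ and end in series $B$. Hence $y'=B_{s+1}$. Taking $y'=y$ gives $t=s+1$.

**Step 3: (E1) holds.** Let $v\ne x$ be a child of $f$ in $\mathrm{An}(\mathbf X\cup\mathbf Y)$, and let $C$ be its series. By Step 1 there is a branch $f\to v\rightsquigarrow y'$ with $y'\in\mathbf Y$. Together with $f\to x$ it contains a crossing, whose path $A_{t'}\rightsquigarrow B_{t'}$ consists of descendants of $v$. Step 2, applied to this crossing, gives $t'=s+1$. Thus $v$ is at time $s$ or $s+1$, and $C$ is an ancestor of $A$ in $\mathcal G^s$.

We have $C\ne B$, since a self-loop on $B$ would give the link $x\leftarrow f\to y$, which has no crossing. So $C_s$ is a child of $f$ and an ancestor of $x$. Step 1 gives $C_s=x$, whence $v=A_{s+1}$. ∎

### C.2 Proof of Theorem 3

Lemma 1 has already been proved under Assumption 1. Let $f=B_s\to A_{s+1}$ be an exceptional arrow. Since $f\in\mathrm{Forb}$, property (F) turns (E1) and (E2) into:

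> **(E)** The only children of $f$ in $\mathrm{An}(\mathbf T)$ are $A_s$ and $A_{s+1}$. The only descendant of $A_{s+1}$ in $\mathbf T$ is $B_{s+1}$.

A shortest directed path to $\mathbf T$ uses no exceptional arrow, because going to $A_s$ would be shorter. So, as in the proof of Theorem 1, $\Gamma^c(\mathbf Z)$ connects $\mathbf X$ to $\mathbf Y$ exactly when some link has no exceptional arrow. We show that such a link exists if and only if a realizable link exists.

**From a realizable link.** Let $K$ be realizable, with a single outcome $y$ (Lemma 3). Suppose that it contains an exceptional arrow $f=B_s\to A_{s+1}$. By (E), $K$ contains a path $A_{s+1}\rightsquigarrow B_{s+1}$, and $y=B_{s+1}$. Thus $y$ determines $f$, and by (E1) there is no other exceptional arrow in $K$.

By Lemma 2, $K$ cannot also contain $f\to A_s$. By (E), every other edge at $f$ therefore has an arrowhead at $f$. Delete the exceptional arrow and identify $f$ with $y$, discarding a possible loop. An arrow $q\to f$ of $K$ has $q\notin\mathbf X\cup\mathbf Z$, as $f\in\mathrm{Forb}$. The new arrow $q\to y$ is thus kept. It is not exceptional, because by (E2) the head of an exceptional arrow is not an outcome. The result is connected thanks to $A_{s+1}\rightsquigarrow y$, and each of its vertices still reaches $\mathbf T$. It is a link with no exceptional arrow.

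**To a realizable link.** Let $K$ be a link with no exceptional arrow and with as few edges as possible. Suppose that no link is realizable. By Lemmas 5 and 6, $K$ contains an arrow $f\to x$, where $f=B_s$, $x=A_s\in\mathbf X$, $f\notin\mathbf X\cup\mathbf Y$, and $f\to A_{s+1}$ is exceptional. Put $y=B_{s+1}$.

By (E), $f\to x$ is the only arrow of $K$ out of $f$. By minimality, $f$ is not a leaf. So $K$ contains an edge $q\to f$ or $q\leftrightarrow f$. In each case we exhibit a link without a crossing, contradicting Lemma 5.

- If $q\to f$, then $q\notin\mathbf X\cup\mathbf Z$. The link $x\leftarrow f\leftarrow q\to y$ has no instantaneous arrow later than $s$.
- If $q\leftrightarrow f$, we find $q'\ne f$, in the series of $q$, with a possibly trivial directed path to $\mathbf T$ made of kept lagged arrows. If $q\in\mathbf T$, take $q'=q$. Otherwise take a directed path from $q$ to $\mathbf T$. Move its non-final vertices to strictly increasing times, earlier than both $s$ and its final vertex, and stop it at its first vertex in $\mathbf T$. Now attach this path to $x\leftarrow f\leftrightarrow q'\leftrightarrow y$, omitting the last edge if $q'=y$. The resulting link has just one instantaneous arrow.

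This proves the equivalence. The proof of Corollary 1 applies to $\Gamma^c$, because exceptional arrows do not depend on $\mathbf Z$.

**Complexity.** Put $\mu=\mu_{\mathbf X\cup\mathbf Y}$. Condition (E2) forces $A$ and $B$ to be strongly connected. In that case the descendants of $A_{s+1}$ are all the vertices later than $s$ in the series descending from $A$. So, given the other requirements of Definition 6, (E1) and (E2) together say that:

- among the series descending from $A$, the vertices of $\mathbf X\cup\mathbf Y$ later than $s$ are exactly $\{B_{s+1}\}$;
- $\mu(C)<s$ for every child $C\ne A$ of $B$ in $\mathcal G^s$.

For each $B$ it thus suffices to test a child $A$ maximizing $\mu$, with $s=\mu(A)-1$. The first test needs only the two latest vertices of $\mathbf X\cup\mathbf Y$ in the series descending from $A$. One pass over the strongly connected components provides them for all $A$.

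By (E), the only arrow of $\Gamma^c(\mathbf Z)$ out of the tail of an exceptional arrow enters $\mathbf X$. Add these tails to $\mathrm{Src}$ and declare them inactive. The connectivity test of Section B.2 then applies to $\Gamma^c(\mathbf Z)$. ∎

### C.3 Proof of Corollary 2

Write $x=X_{t-\gamma}$ and $y=Y_t$. By Corollary 1 we must test $\mathbf Z=\mathrm{An}(y)\setminus\mathcal{CD}$. Let $\Gamma$ denote $\Gamma(\mathbf Z)$ or $\Gamma^c(\mathbf Z)$, as appropriate. Its vertices and arrows do not depend on the bidirected edges. So condition 1 says that its arrows alone do not connect $x$ to $y$. This is necessary, and we assume it.

Every arrow of $\Gamma$ has both ends in $\mathcal{CD}$. The vertices of $\mathcal{CD}\cap\mathrm{An}(y)$ fall into two classes.

- The ancestors of $x$ are the vertices $A_{t-\gamma}$ with $A\in\mathcal S$. Instantaneous arrows of $\Gamma$ connect them to $x$.
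- Every other vertex has a directed path to $y$ that avoids the ancestors of $x$. This path avoids $x$ and the tails of exceptional arrows, so it lies in $\Gamma$. The series of these vertices are exactly the ancestors of $Y$ in $\mathcal D$.

Hence $x$ and $y$ are connected exactly when a path of bidirected edges of $\Gamma$ joins the two classes.

A series meets $\mathrm{An}(y)$ exactly when it is an ancestor of $Y$, so such a path projects onto a walk violating condition 2. Conversely, such a walk lifts to $\Gamma$ with its ends in the two classes: drop its loops, and choose any vertex of $\mathrm{An}(y)$ in each intermediate series. If the walk consists only of loops, the two ends are directly adjacent. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 4

Lemmas 2, 3 and 4 introduce no edge of lag greater than one, so they remain valid. For Lemma 1, the tree in its proof together with $x\to m$ is acyclic, so it lies in a candidate without any rewiring. The proofs of Theorem 1 and Corollary 1 are then unchanged.

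Put $t_1=t_0-\ell p$. For $r\le t_1$, we have $A_r\in\mathrm{An}(\mathbf X\cup\mathbf Y)$ exactly when $\mathcal G^s$ has a directed walk from $A$ to a series of $\mathbf X\cup\mathbf Y$ that meets a directed cycle, possibly a self-loop. Indeed, a directed path from $A_r$ to $\mathbf X\cup\mathbf Y$ has more than $p$ arrows, so it repeats a series. Conversely, one can reach the cycle instantaneously, go round it once per time step, and finish instantaneously.

This condition does not depend on $r$, and $\mathrm{Forb}$ lies after $t_0$. So, up to time $t_1$, the presence of a vertex or an edge in $\Gamma(\mathbf Z_{\mathbf R})$ is unchanged by shifts.

**Statement 1.** Cut the times up to $t_1$ into slabs of $\ell$ consecutive times, numbered backwards from 1. Edges join only equal or adjacent slabs, and only slab 1 has edges to later times. Let $\Pi_k$ be the partition of the vertices of slab 1 by connectivity within slabs $1,\dots,k$.

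The partition $\Pi_{k+1}$ is equal to or coarser than $\Pi_k$. By shift invariance, it is obtained from $\Pi_k$ by a rule independent of $k$. Since slab 1 has at most $\ell p$ vertices, the sequence is constant from $k=\ell p$ on. It therefore suffices to search $\Gamma(\mathbf Z_{\mathbf R})$ at times in $(t_1-\ell^2p,\ t_{\max}]$. This part has polynomial size and is computed by graph searches in the same window.

**Statement 2.** Let $\mathbf Z^w$ be the part of $\mathbf Z_{\mathbf R}$ later than $t_1-w$. If $\mathbf R$ contains a finite common adjustment set, then Corollary 1, applied to the part of $\mathbf R$ later than $t_1-w$, shows that $\mathbf Z^w$ is one for all large $w$. Fix $w=\ell(p+1)$ and suppose that $\Gamma(\mathbf Z^w)$ has a path $\pi$ from $\mathbf X$ to $\mathbf Y$. It suffices to show that $\Gamma(\mathbf Z^{w+D})$ has one for arbitrarily large $D$.

Call a vertex *high* if it is later than $t_1$, *low* if its time is at most $t_1-w$, and *middle* otherwise. The graph $\Gamma(\mathbf Z^w)$ is $\Gamma(\mathbf Z_{\mathbf R})$ with all arrows between its vertices restored whose tail is low.

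Both ends of $\pi$ are high. Its passages through the middle from high to low (descents) alternate with passages from low to high (ascents). Each passage has at least $p+1$ middle vertices. Two of them are in the same series, at times differing by some $d>0$, and we mark the later one. The subpath between them lies in $\Gamma(\mathbf Z_{\mathbf R})$. Its backward shifts connect the marked vertex, in that graph, to its own shift by $-D$ whenever $d$ divides $D$.

Let $D$ be any positive common multiple of these numbers $d$, and cut $\pi$ at the marked vertices. A piece running from the mark of a descent to the mark of the next ascent has no high vertex, so its shift by $-D$ lies in $\Gamma(\mathbf Z^{w+D})$. Every other piece has no low vertex, so it lies in $\Gamma(\mathbf Z_{\mathbf R})\subseteq\Gamma(\mathbf Z^{w+D})$. The connections at the marked vertices join these pieces into a walk from $\mathbf X$ to $\mathbf Y$. ∎

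### D.2 Proof of Proposition 1

Take a CNF formula with clauses $c_1,\dots,c_m$, none containing two opposite literals. Create series $X$, $W^1,\dots,W^{m+1}$, and $L^\lambda$ for each literal $\lambda$ of either sign. The arrows of the SCG are

- $W^1\to X$;
- $L^\lambda\to L^{\neg\lambda}$ and $L^\lambda\to W^j$, for all $\lambda$ and $j$;
- $W^j\to L^{\neg\lambda}$, for $\lambda\in c_j$.

Put $w_j=W^j_{2j-1}$. The intervention is $x=X_1$ and the outcome is $y=w_{m+1}$. Let $\mathbf R$ contain all vertices except $x$, the $w_j$, and the $L^\lambda_{2j}$ with $\lambda\in c_j$. Here $\mathrm{Forb}=\emptyset$ and $\mathcal{CD}=\{x\}$, so the two criteria coincide. Using Lemmas 2 and 4, we show that $\mathbf R$ contains a common adjustment set exactly when the formula is unsatisfiable.

Suppose that an assignment satisfies it, and choose a true literal $\lambda_j\in c_j$ for each $j$. Join $x\leftarrow w_1$ to the segments

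$$w_j\to L^{\neg\lambda_j}_{2j}\leftarrow L^{\lambda_j}_{2j}\to w_{j+1},\qquad j=1,\dots,m.$$

Each collider has a path of lagged arrows to $y$, which alternates between two opposite literal series until time $2m$. Given any $\mathbf Z\subseteq\mathbf R$, attach these paths, stopped at $\mathbf T$, to obtain a link. Its instantaneous arrows project onto $W^1\to X$ and the arrows $L^{\lambda_j}\to L^{\neg\lambda_j}$. These form no cycle, as all the $\lambda_j$ are true. The link is realizable, so $\mathbf Z$ is not a common adjustment set.

Conversely, suppose that $\mathbf Z=\mathbf R$ is not a common adjustment set, and take a realizable link. For $j\le m$, let $S_j$ consist of the vertices earlier than $2j$ and the children of $w_j$. It contains $x$ but not $y$, so an arrow of the link has exactly one end in $S_j$.

The tail of this arrow is outside $\mathbf R$. A vertex of $S_j$ outside $\mathbf R$ is earlier than $2j$ and has all its children in $S_j$. So the arrow enters $S_j$, and must be $L^{\lambda_j}_{2j}\to L^{\neg\lambda_j}_{2j}$ for some $\lambda_j\in c_j$. By realizability, no two of the $\lambda_j$ are opposite. Making them all true satisfies the formula. ∎
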